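\documentclass{article}
\usepackage{fullpage,parskip,amsthm,amsmath,amssymb,hyperref}

\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\ba}{{\bf a}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bk}{{\bf k}}
\newcommand{\bn}{{\bf n}}
\newcommand{\bp}{{\bf p}}
\newcommand{\bq}{{\bf q}}
\newcommand{\hy}{\hat{\bf y}}
\newcommand{\ones}{{\bf 1}}
\newcommand{\E}{\mathbb E}
\newcommand{\real}{\mathbb R}
\newcommand{\risk}{\mathcal R}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\renewcommand{\thelemma}{\Alph{lemma}}
\renewcommand{\theproposition}{\Alph{proposition}}

\title{The Limits of Feature Collapse}
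\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Laurent, von Brecht and Bresson exhibited \emph{feature collapse} on a highly symmetric NLP task, where synonyms of unequal frequency receive embeddings of different lengths but identical direction. We determine how much of this survives on an arbitrary task of their data model, in the large sample limit. At every critical point, the embeddings of a set of synonyms lie on the ridge regularization path of one convex function. We show by construction that nothing more is true: up to scaling, rotation and an arbitrarily small error, every such configuration occurs at all global minimizers of some task, with arbitrarily small test error. This yields sharp laws. Synonyms whose frequencies differ by a factor $q$ have cosine at least $2\sqrt q/(1+q)$. Under Zipf's law with $s$ words per concept, the mean cosine between synonyms is at least $(8-o(1))/\log s$, and the constant $8$ cannot be improved.
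\end{abstract}

\section{Introduction}

It is common practice to treat the direction of a word embedding as its meaning, and to discard the length as an artifact of frequency. The theory of feature collapse \cite{fc} supports this practice. It considers a classification task in which the words of a concept are perfectly interchangeable, and a network made of an embedding layer and a linear classifier, trained with weight decay. When all words are equally frequent, synonyms receive the same embedding. When frequencies differ, \cite{fc} finds critical points at which synonyms still share one direction, a phenomenon it calls \emph{directional collapse}.

These results concern a task with a great deal of symmetry. Synonyms, however, are interchangeable in every task of the model, so one might expect the symmetry to be a convenience of the proofs. We ask what can be said about synonyms without it. Section \ref{sec:tale} shows the mechanism on a vocabulary of six words, and section \ref{sec:theory} gives the following answer.
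\begin{enumerate}
\item[(i)] On every task, and at every critical point, synonyms solve one and the same convex problem, each with a ridge penalty inversely proportional to its frequency.
\item[(ii)] There is no other constraint on their shape. For any convex problem we construct a task whose global minimizers reproduce its ridge solutions as the embeddings of one concept. In particular, synonyms can be nearly orthogonal in a network that has infinite data, is globally optimal, and has nearly zero test error. Three concepts are enough for this.
\item[(iii)] Under Zipf's law, one configuration is asymptotically the least collapsed at all frequency ratios at once. Its cosines are given by a Mat\'ern kernel in the logarithm of the frequency, and it spreads $s$ synonyms over $\frac15\log s$ effective dimensions.
\end{enumerate}
Statement (i) is a short computation. Our main contributions are the construction in (ii) and the matching bounds in (iii).

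\subsection{Related works}

The closest work is \cite{fc}, whose data model goes back to \cite{lt}. Its Theorem 2 is the only result we know on the directions of unequally frequent synonyms in this model. The literature on neural collapse \cite{papyan,zhu} has studied how imbalance deforms the geometry \emph{between} classes \cite{fang,thramp}, whereas we study the geometry \emph{within} a concept. Abrahao \cite{abrahao} derives a floor on the dispersion of features when the choice of a token within its category depends on the context. Here that choice is independent of everything else, and collapse fails all the same. On the empirical side, Wilson and Schakel \cite{wilson} split words into artificial synonyms of different frequencies and saw their word2vec directions drift steadily with frequency. Their training procedure differs from the one studied here.

We borrow several tools. The inequality between two points of a ridge path (lemma \ref{lem:two}) is standard, and is equivalent to the score bounds for exact solutions in \cite{shibagaki}. Lemma \ref{lem:interp} is the usual convex interpolation criterion \cite{taylor}. Our tasks use the passage from logistic loss to hard margins \cite{rosset}, and lemma \ref{lem:stress} adapts Connelly's stress matrix argument for tensegrities \cite{connelly}. Ridge paths are known to be irregular: Torralba, and later Bolte and Pauwels, built paths of infinite length (see \cite{bolte}). We have not found the sharp bound on their average rotation (lemma \ref{lem:average}) in the literature.

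\subsection{Limitations}

We treat the true risk of the network without LayerNorm. Our examples are worst cases and say nothing about randomly drawn tasks. They use long sentences, many classes and a small weight decay, and we do not bound these parameters. The general construction also needs auxiliary concepts with large embeddings, about $\log^2 s$ of them in (iii). We do not know whether a bounded number would do.

\section{A tale of two synonyms}\label{sec:tale}

We first recall the setting of \cite{fc}. The vocabulary has $n_c\ge2$ concepts of $s$ words each, so $n_w=n_cs$ words in all, and $(\alpha,\beta)$ denotes word number $\beta$ of concept $\alpha$. Words of the same concept are \emph{synonyms}. A \emph{task} is a list of distinct latent variables $\bz_1,\dots,\bz_K\in[n_c]^L$, one for each class. A sentence $\bx\sim\mathcal D_{\bz_k}$ of class $k$ has the word $x_\ell=(z_{k,\ell},\beta_\ell)$ in position $\ell$. The indices $\beta_1,\dots,\beta_L$ are drawn independently from a fixed probability vector $\mu=(\mu_1,\dots,\mu_s)$ of positive \emph{frequencies}.

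The network has an embedding $\bw_{(\alpha,\beta)}\in\real^d$ for each word and a weight $\bu_{k,\ell}\in\real^d$ for each class and position. They form the columns of $W\in\real^{d\times n_w}$ and $U\in\real^{d\times KL}$. With $\mathcal L(\by,k)=\log\sum_je^{y_j}-y_k$ the cross entropy and $\lambda>0$, the scores and the true risk are
\begin{equation}\label{eq:risk}
[h_{W,U}(\bx)]_k=\sum_{\ell=1}^L\ip{\bu_{k,\ell},\bw_{x_\ell}},\qquad
\risk(W,U)=\frac1K\sum_{k=1}^K\E_{\bx\sim\mathcal D_{\bz_k}}\mathcal L(h_{W,U}(\bx),k)+\frac\lambda2\big(\|W\|^2+\|U\|^2\big).
\end{equation}
A misclassified sentence has loss at least $\log2$, so the test error is at most $\risk/\log2$.

\subsection{The symmetric case}

In the \emph{full task}, all $K=n_c^L$ sequences of concepts are classes. It is the only task that meets Assumption 1 of \cite{fc} as stated, because at Hamming distance $1$ that assumption equates a cardinality with $K/n_c^L$. (The appendix of \cite{fc} notes that weaker symmetry conditions suffice for part of the argument.) For the full task and small $\lambda$, Theorem 2 of \cite{fc} gives critical points in \emph{type-III collapse}:
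\begin{equation}\label{eq:type3}
\bw_{(\alpha,\beta)}=r_\beta\,\mathfrak f_\alpha,\qquad \bu_{k,\ell}=c\,\mathfrak f_{z_{k,\ell}}.
\end{equation}
Here $c,r_\beta>0$, and the unit vectors $\mathfrak f_1,\dots,\mathfrak f_{n_c}$ form a regular simplex centered at the origin. It is conjectured there that these points are global minimizers. We confirm this in appendix \ref{sec:full}, and show that synonyms are then parallel at every global minimizer. On the full task, therefore, the cosine is a perfect test of synonymy.

\subsection{The asymmetric case}

Now take three concepts with two words each, the first $100$ times as frequent as the second: \emph{cheese} and \emph{kefir} (dairy), \emph{pork} and \emph{venison} (meat), \emph{potato} and \emph{salsify} (vegetable). Build a sentence out of blocks. Each block is a run of words from one concept followed by an equally long run from another, and the class records which of the two comes first in each block. Dairy is compared with meat through runs of length one. Each of them is compared with vegetables through very long runs.

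The two kinds of blocks make different demands. In a short block a single rare word can cause an error, so \emph{kefir} must be kept as far from the meats as \emph{cheese} is. In a long block only the average embedding of a concept matters, and the cheapest way to move an average under weight decay is to move each word in proportion to its frequency. For suitable numbers of blocks and a suitable $\lambda$, the network meets these demands in two orthogonal directions. Up to scaling, rotation and an error as small as we like, every global minimizer has
\[
\begin{array}{lll}
\bw_{\rm cheese}=(1,\,10),\quad & \bw_{\rm pork}=(-1,\,10),\quad & \bw_{\rm potato}=(0,\,-20),\\[2pt]
\bw_{\rm kefir}=(1,\,0.1), & \bw_{\rm venison}=(-1,\,0.1),\quad & \bw_{\rm salsify}=(0,\,-0.2).
\end{array}
\]
This is proved in appendix \ref{sec:three}. The word \emph{cheese} has cosine $0.98$ with \emph{pork} and only $0.20$ with its own synonym. Yet the network solves the task almost perfectly.

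\section{Theory}\label{sec:theory}

We now show that the example is extremal, and describe everything else that can happen. Theorem \ref{thm:ridge} gives a constraint that holds on all tasks, and theorem \ref{thm:universal} shows that it is the only one. Theorems \ref{thm:three} and \ref{thm:zipf} treat a single pair of synonyms and a whole concept under Zipf's law. The proofs are in the appendix.

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\cos(\by,\by')$ for the cosine of the angle between nonzero vectors. Logarithms are natural. The frequencies $\mu$ are fixed, and arbitrary unless we say otherwise.

\paragraph{Ridge configurations.} The following notion takes the place of type-III collapse.

\begin{definition}[Ridge Configuration]
Vectors $\by_1,\dots,\by_s\in\real^r$ form a ridge configuration if there is a convex function $F:\real^r\to\real$, called a potential, such that
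\[
\by_\beta=\argmin_{\by\in\real^r}\Big\{\mu_\beta F(\by)+\tfrac12\|\by\|^2\Big\}\qquad\text{for all }\beta\in[s].
\]
\end{definition}

By lemma \ref{lem:interp} this is a condition on the Gram matrix $G_{\beta\gamma}=\ip{\by_\beta,\by_\gamma}$ alone. It holds if and only if
\begin{equation}\label{eq:gram}
\text{there is } f\in\real^s\text{ such that}\qquad G_{\beta\gamma}-G_{\beta\beta}\ge\mu_\beta(f_\beta-f_\gamma)\quad\text{for all }\beta,\gamma,
\end{equation}
and the potential can then be taken to be a maximum of $s$ affine functions.

\subsection{Proving and disproving collapse}

\begin{theorem}[What Survives on Every Task]\label{thm:ridge}
For any task, any $d$ and any $\lambda>0$, let $(W,U)$ be a critical point of $\risk$. Then the embeddings of each concept $\alpha$ form a ridge configuration. They are either all zero or all nonzero. In the second case, whenever $q=\mu_\gamma/\mu_\beta\ge1$,
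\begin{equation}\label{eq:pair}
1\le\frac{\|\bw_{(\alpha,\gamma)}\|}{\|\bw_{(\alpha,\beta)}\|}\le q\qquad\text{and}\qquad
\cos\big(\bw_{(\alpha,\beta)},\bw_{(\alpha,\gamma)}\big)\ge\frac{2\sqrt q}{1+q}.
\end{equation}
\end{theorem}

Taking $q=1$ shows that equally frequent synonyms always collapse. For unequal frequencies the conclusion is much weaker than \eqref{eq:type3}, and one could hope to do better at global minimizers, or for networks that generalize. Our main result rules this out.

\begin{theorem}[Nothing Else Survives]\label{thm:universal}
Let $\by_1,\dots,\by_s\in\real^r$ be a ridge configuration with a potential that is a maximum of $J$ affine functions; recall that $J=s$ is always possible. Let $d\ge r+1$ and $\varepsilon>0$. There exist a task with $n_c=J+3$ concepts and constants $\lambda,c>0$ such that every global minimizer of $\risk$ satisfies $\risk(W,U)\le\varepsilon$ and
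\[
\big\|c^{-1}\bw_{(1,\beta)}-O\by_\beta\big\|\le\varepsilon\qquad\text{for all }\beta\in[s],
\]
for some linear isometry $O:\real^r\to\real^d$.
\end{theorem}

Together, the two theorems give a complete description. Collect the Gram matrices of synonyms at global minimizers, over all tasks, dimensions and weight decays, and take the closure of the set of their positive multiples. The result is exactly the set of positive semi-definite matrices that satisfy \eqref{eq:gram}. (This set is closed: once we set $f_1=0$, the inequalities bound $f$ in terms of $G$.) Using all critical points gives the same set.

In particular, the cosine bound in \eqref{eq:pair} is sharp for every $\mu$ and every pair of words. Indeed, $(1,q^{-1/2})$ and $(1,q^{1/2})$ attain it, and they satisfy the criterion of lemma \ref{lem:interp} with weights $\mu_\beta,\mu_\gamma$ and $f_\beta-f_\gamma=(1-1/q)/\mu_\beta$. So theorem \ref{thm:universal} applies with $J=2$. Under a mild restriction, three concepts and two dimensions suffice.

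\begin{theorem}[Three Concepts Suffice]\label{thm:three}
Let $n_c=3$, $d\ge2$ and $\varepsilon>0$. Assume $\mu_\beta\le\mu_\gamma\le2\|\mu\|^2$ and put $q=\mu_\gamma/\mu_\beta$. There exist a task and $\lambda>0$ such that every global minimizer satisfies $\risk(W,U)\le\varepsilon$ and
\[
\cos\big(\bw_{(1,\beta)},\bw_{(1,\gamma)}\big)\le\frac{2\sqrt q}{1+q}+\varepsilon .
\]
\end{theorem}

The long-tailed experiments of \cite{fc} use $n_c=3$, $s=400$ and Zipf's law $\mu_\beta\propto1/\beta$. For that vocabulary the restriction holds for all words of rank at least $3$. The largest angle that a task can force between the synonyms of ranks $4$ and $400$ is therefore $\arccos(20/101)\approx78.6^\circ$, as a supremum.

Finally we ask how far apart all the synonyms can be at once. For a concept with nonzero embeddings, and an integer $q\ge2$, define
\[
C_p=\sum_{\beta,\gamma}\mu_\beta\mu_\gamma\cos^p\big(\bw_{(\alpha,\beta)},\bw_{(\alpha,\gamma)}\big),\qquad
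D_q=\sum_{\beta\le s/q}\mu_\beta\cos\big(\bw_{(\alpha,\beta)},\bw_{(\alpha,q\beta)}\big).
\]
Thus $C_1$ is the mean cosine between two random synonyms, and $D_q$ measures the typical cosine at frequency ratio $q$. The number $1/C_2$ is the effective dimension $({\rm Tr}\,\Sigma)^2/{\rm Tr}(\Sigma^2)$ of the second moment matrix $\Sigma$ of the normalized embeddings. Directional collapse means $C_1=C_2=1$. The answer involves the Mat\'ern kernel of order $3/2$,
\[
\kappa(\tau)=\big(1+|\tau|/2\big)\,e^{-|\tau|/2}.
\]

\begin{theorem}[Least Possible Collapse under Zipf's Law]\label{thm:zipf}
Let $\mu_\beta\propto1/\beta$ and $s\to\infty$.
\begin{enumerate}
\item[\rm(i)] For every task, $d$ and $\lambda$, at every critical point, each concept with nonzero embeddings satisfies
\[
C_1\ge\frac{8-o(1)}{\log s},\qquad C_2\ge\frac{5-o(1)}{\log s},\qquad D_q\ge\frac{1+\frac12\log q}{\sqrt q}-o(1)\quad\text{for each fixed }q.
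\]
The error terms depend only on $s$ and $q$.
\item[\rm(ii)] For $n_c=d=\lceil\log^2s\rceil+4$ there exist a task and $\lambda>0$ such that every global minimizer has $\risk=o(1)$, and its first concept attains all of these bounds with equality. Moreover, uniformly in $\beta$ and $\gamma$,
\[
\cos\big(\bw_{(1,\beta)},\bw_{(1,\gamma)}\big)=\kappa\big(\log(\beta/\gamma)\big)+O(1/\log s).
\]
\end{enumerate}
\end{theorem}

Summing \eqref{eq:pair} over pairs would give the constants $2\pi$ and $4$ in place of $8$ and $5$. So the bound \eqref{eq:pair}, which is sharp for each pair, cannot be sharp for all pairs together.

\begin{thebibliography}{99}
\bibitem{abrahao} B. Abrahao. Neural collapse is forbidden: information floors in language models. arXiv:2607.09487, 2026.
\bibitem{bolte} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.
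\bibitem{connelly} R. Connelly. Rigidity and energy. \emph{Inventiones Mathematicae}, 66:11--33, 1982.
\bibitem{fang} C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: minority collapse in imbalanced training. \emph{PNAS}, 118(43), 2021.
\bibitem{lt} T. Laurent, J. H. von Brecht, and X. Bresson. Long-tailed learning requires feature learning. arXiv:2205.14553, 2022.
\bibitem{fc} T. Laurent, J. H. von Brecht, and X. Bresson. Feature collapse. arXiv:2305.16162, May 2023.
\bibitem{papyan} V. Papyan, X. Y. Han, and D. L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117(40), 2020.
\bibitem{rosset} S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. \emph{NIPS}, 2003.
\bibitem{shibagaki} A. Shibagaki, Y. Suzuki, M. Karasuyama, and I. Takeuchi. Regularization path of cross-validation error lower bounds. arXiv:1502.02344, 2015.
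\bibitem{taylor} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 161:307--345, 2017.
\bibitem{thramp} C. Thrampoulidis, G. R. Kini, V. Vakilian, and T. Behnia. Imbalance trouble: revisiting neural-collapse geometry. \emph{NeurIPS}, 2022.
\bibitem{wilson} B. Wilson and A. M. J. Schakel. Controlled experiments for word embeddings. arXiv:1510.02675, 2015.
\bibitem{zhu} Z. Zhu, T. Ding, J. Zhou, X. Li, C. You, J. Sulam, and Q. Qu. A geometric analysis of neural collapse with unconstrained features. \emph{NeurIPS}, 2021.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

Section \ref{sec:prelim} records two facts about ridge problems, and section \ref{sec:ridge} proves theorem \ref{thm:ridge}. Section \ref{sec:tasks} builds our tasks and shows that they simulate a family of repulsive energies between concepts. By choosing the energy we prove theorem \ref{thm:universal} in section \ref{sec:universal} and theorem \ref{thm:three} in section \ref{sec:three}. Section \ref{sec:zipf} proves theorem \ref{thm:zipf}, and section \ref{sec:full} treats the full task.

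\section{Preliminaries}\label{sec:prelim}

For $F$ convex and $m>0$, the vector $\by$ minimizes $mF+\frac12\|\cdot\|^2$ if and only if $-\by/m\in\partial F(\by)$.

\begin{lemma}\label{lem:interp}
Let $\by_1,\dots,\by_J\in\real^r$ and $m_1,\dots,m_J>0$. There is a convex $F:\real^r\to\real$ such that each $\by_i$ minimizes $m_iF+\frac12\|\cdot\|^2$ if and only if there are numbers $f_1,\dots,f_J$ with
\[
\ip{\by_i,\by_j-\by_i}\ge m_i(f_i-f_j)\qquad\text{for all }i,j.
\]
In that case one can take $F(\by)=\max_i\{f_i-\ip{\by_i,\by-\by_i}/m_i\}$.
\end{lemma}
\begin{proof}
Given $F$, take $f_i=F(\by_i)$ and use the subgradient inequality. Conversely, the inequalities say that the $j$th affine function attains the maximum at $\by_j$. Its gradient $-\by_j/m_j$ is then a subgradient of $F$ there.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\by$ and $\by'$ minimize $mF+\frac12\|\cdot\|^2$ and $qmF+\frac12\|\cdot\|^2$, where $F$ is convex, $m>0$ and $q\ge1$. Then
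\[
\|\by\|\le\|\by'\|\le q\|\by\|\qquad\text{and}\qquad(1+q)\ip{\by,\by'}\ge2\sqrt q\,\|\by\|\,\|\by'\|.
\]
\end{lemma}
\begin{proof}
Monotonicity of $\partial F$ gives $\ip{q\by-\by',\by'-\by}\ge0$, that is, $(1+q)\ip{\by,\by'}\ge\|\by'\|^2+q\|\by\|^2$. The AM--GM inequality gives the second claim. Cauchy--Schwarz gives $(\|\by'\|-\|\by\|)(\|\by'\|-q\|\by\|)\le0$, which is the first.
\end{proof}

\section{Proof of theorem \ref{thm:ridge}}\label{sec:ridge}

Fix the critical point $(W,U)$. For a class $k$ and a position $\ell$, let
\[
F_{k,\ell}(\bv)=\E_{\bx\sim\mathcal D_{\bz_k}}\,\mathcal L\Big(\Big(\ip{\bu_{j,\ell},\bv}+\sum_{\ell'\ne\ell}\ip{\bu_{j,\ell'},\bw_{x_{\ell'}}}\Big)_{j\in[K]},\;k\Big)
\]
be the expected loss when the embedding in position $\ell$ is replaced by $\bv$. This function is smooth and convex, and hence so is
\[
F_\alpha=\frac1{\lambda K}\sum_{(k,\ell):\,z_{k,\ell}=\alpha}F_{k,\ell}.
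\]
If $z_{k,\ell}=\alpha$, the event $x_\ell=(\alpha,\beta)$ has probability $\mu_\beta$ under $\mathcal D_{\bz_k}$ and is independent of the other positions. Otherwise it has probability zero. The chain rule therefore gives
\[
0=\frac{\partial\risk}{\partial\bw_{(\alpha,\beta)}}=\lambda\Big(\mu_\beta\nabla F_\alpha\big(\bw_{(\alpha,\beta)}\big)+\bw_{(\alpha,\beta)}\Big).
\]
So $F_\alpha$ is a potential for concept $\alpha$. The remaining claims follow from lemma \ref{lem:two}. \qed

\section{Word-order tasks and their limiting energy}\label{sec:tasks}

\subsection{Eliminating the linear layer}

A \emph{block} is a triple $(\alpha,\alpha',m)$ of two distinct concepts and a run length $m\ge1$. A list of blocks $(\alpha_b,\alpha_b',m_b)$, $b\in[B]$, with repetitions allowed, defines a \emph{word-order task}. Its $K=2^B$ classes are indexed by $\sigma\in\{\pm1\}^B$, and $\bz_\sigma$ is a concatenation of $B$ segments. If $\sigma_b=1$, segment $b$ consists of $m_b$ copies of $\alpha_b$ followed by $m_b$ copies of $\alpha'_b$. If $\sigma_b=-1$, the two halves are exchanged. These latent variables are distinct. Put
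\[
\phi(t)=\log(1+e^{-t}),\qquad \xi_b(W)=\frac1{m_b}\sum_{i=1}^{m_b}\big(\bw_{(\alpha_b,\beta_i)}-\bw_{(\alpha'_b,\beta'_i)}\big),
\]
where the indices $\beta_i,\beta_i'$ are independent with law $\mu$.

\begin{lemma}\label{lem:eliminate}
On a word-order task, every $W$ satisfies
\[
\min_U\risk(W,U)=\frac\lambda2\|W\|^2+\sum_{b=1}^B\min_{\bv\in\real^d}\Big\{\E\,\phi\big(\ip{\bv,\xi_b(W)}\big)+\frac{\lambda K}{4m_b}\|\bv\|^2\Big\}.
\]
\end{lemma}
\begin{proof}
The function $U\mapsto\risk(W,U)$ is strongly convex, so its minimizer is unique and is fixed by all of its symmetries. One symmetry permutes the positions inside a half segment. Another flips $\sigma_b$ and exchanges the halves of segment $b$. Hence, for $\ell$ in segment $b$, the vector $\bu_{\sigma,\ell}$ depends only on whether $z_{\sigma,\ell}$ is $\alpha_b$ or $\alpha_b'$. Moreover $\sum_\sigma\bu_{\sigma,\ell}=0$, since subtracting a nonzero mean would preserve the loss and lower the penalty. So there are vectors $\bv_b$ such that $\bu_{\sigma,\ell}$ equals $\sigma_b\bv_b/(2m_b)$ on the first half of segment $b$, and the opposite on the second half.

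For any $U$ of this form, $\|U\|^2=K\sum_b\|\bv_b\|^2/(2m_b)$. The score of class $\sigma$ is $\frac12\sum_b\sigma_b\ip{\bv_b,\zeta_b}$, where $\zeta_b$ is the mean embedding of the first half of segment $b$ minus that of the second half. The softmax factorizes over $b$, so the loss for the label $\sigma$ is $\sum_b\phi(\ip{\bv_b,\sigma_b\zeta_b})$. Under $\mathcal D_{\bz_\sigma}$ the vector $\sigma_b\zeta_b$ has the law of $\xi_b(W)$. Minimizing over each $\bv_b$ gives the formula.
\end{proof}

\subsection{The limiting energy}

Let $X\in\real^{d\times n_w}$ have one column $X_{(\alpha,\beta)}$ for each word. A \emph{link} $i$ joins two distinct concepts, carries a weight $A_i>0$, and has a length $\delta_i(X)$ that depends on its type.
\begin{itemize}
\item For a \emph{hull link}, $\delta_i(X)$ is the distance between the convex hulls of the two concepts.
\item For a \emph{mean link}, $\delta_i(X)$ is the distance between their means $\sum_\beta\mu_\beta X_{(\alpha,\beta)}$.
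\end{itemize}
A finite nonempty family of links defines the \emph{energy}
\[
E(X)=\|X\|^2+\sum_i\frac{A_i}{\delta_i(X)^2}.
\]
It is continuous with values in $(0,\infty]$, coercive and not identically infinite, so it has minimizers. It is also invariant under orthogonal maps of $\real^d$.

\begin{proposition}\label{prop:transfer}
For every energy $E$ and every $\varepsilon>0$ there exist a word-order task on the same concepts and constants $\lambda,c>0$ with the following property. Every global minimizer of $\risk$ has $\risk(W,U)\le\varepsilon$, and $c^{-1}W$ lies within $\varepsilon$ of a minimizer of $E$.
\end{proposition}
\begin{proof}
Let $T$ be a large integer. Set $m_i=1$ for a hull link and $m_i=T^2$ for a mean link. For each link $i$, include $m_i\lceil TA_i\rceil$ copies of the block formed by its two concepts and the run length $m_i$, and write $\xi_i$ for the random vector of that block. This fixes $K$. Define $\lambda$ and $c$ by
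\[
\lambda c^2=2T^3e^{-T},\qquad\lambda K/c^2=4e^{-T}.
\]
In lemma \ref{lem:eliminate}, put $W=cX$ and replace $\bv$ by $T\bv/c$. We obtain $\min_U\risk(cX,U)=T^3e^{-T}E_T(X)$, where
\[
E_T(X)=\|X\|^2+\sum_i\frac{\lceil TA_i\rceil}T\,\Psi_{i,T}(X),\qquad
\Psi_{i,T}(X)=\min_{\bv}\Big\{\frac{m_ie^T}{T^2}\,\E\,\phi\big(T\ip{\bv,\xi_i(X)}\big)+\|\bv\|^2\Big\}.
\]
We compare $\Psi_{i,T}$ with $\delta_i^{-2}$. For a hull link, let $\bp$ be the point of least norm in the convex hull of the values of $\xi_i(X)$. For a mean link, let $\bp=\E\,\xi_i(X)$. In both cases $\|\bp\|=\delta_i(X)$. Fix $\eta\in(0,1)$.

\emph{Upper bound.} Suppose $\bp\ne0$ and take $\bv=(1+\eta)\bp/\|\bp\|^2$. Since $\phi(t)\le e^{-t}$ and $m_i\le T^2$, the first term in $\Psi_{i,T}$ is at most $e^T\,\E\,e^{-T\ip{\bv,\xi_i}}$. For a hull link we always have $\ip{\bv,\xi_i}\ge1+\eta$, so this is at most $e^{-\eta T}$. For a mean link, $\ip{\bv,\xi_i}$ is an average of $T^2$ independent variables of mean $1+\eta$, bounded in absolute value by some $M$ independent of $T$. Hoeffding's lemma then gives the bound $e^{-\eta T+M^2/2}$. Letting $T\to\infty$ and then $\eta\to0$ yields
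\begin{equation}\label{eq:limsup}
\limsup_{T\to\infty}E_T(X)\le E(X)\qquad\text{for every }X.
\end{equation}

\emph{Lower bound.} Let $\mu_{\min}=\min_\beta\mu_\beta$. For every $\bv$ we have
\[
\E\,\phi\big(T\ip{\bv,\xi_i}\big)\ge\mu_{\min}^2\,\phi\big(T\|\bv\|\,\delta_i(X)\big).
\]
For a mean link this follows from Jensen's inequality. For a hull link it holds because some value of $\xi_i$ satisfies $\ip{\bv,\xi_i}\le\ip{\bv,\bp}$. Now $\phi(t)\ge e^{-t}/2$ for $t\ge0$. Distinguishing whether or not $\|\bv\|\,\delta_i(X)\ge1-\eta$, we find
\[
\Psi_{i,T}(X)\ge\min\Big\{\frac{(1-\eta)^2}{\delta_i(X)^2},\ \frac{\mu_{\min}^2e^{\eta T}}{2T^2}\Big\}.
\]
Since $\delta_i$ is continuous, along any sequence $T\to\infty$ we get
\begin{equation}\label{eq:liminf}
\liminf E_T(X_T)\ge E(X)\qquad\text{whenever }X_T\to X.
\end{equation}

Let $X_T$ be any minimizer of $E_T$. By \eqref{eq:limsup}, $\|X_T\|^2\le E_T(X_T)\le\min E+o(1)$. So $X_T$ is bounded, and by \eqref{eq:liminf} all its limit points minimize $E$. Hence, for $T$ large, every minimizer of $E_T$ is within $\varepsilon$ of a minimizer of $E$. Finally $\min\risk=T^3e^{-T}\min E_T\to0$.
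\end{proof}

\subsection{Prescribing the minimizer}

The next lemma lets us choose the weights of the links so that a given matrix $X^\star$ minimizes the energy.

\begin{lemma}\label{lem:stress}
Suppose that each link $i$ comes with a vector $\bq_i\in\real^{n_w}$ and a number $\omega_i>0$ such that
\begin{enumerate}
\item[\rm(a)] $\delta_i(X)\le\|X\bq_i\|$ for all $X$, and $\delta_i(X^\star)=\|X^\star\bq_i\|>0$;
\item[\rm(b)] the matrix $\Omega=\sum_i\omega_i\bq_i\bq_i^T$ satisfies $\Omega\preceq I$, and $\ker(I-\Omega)$ is the row space of $X^\star$.
\end{enumerate}
Take $A_i=\omega_i\|X^\star\bq_i\|^4$. Then $X^\star$ minimizes $E$. Every minimizer has the form $MX^\star$, where $M\in\real^{d\times d}$ preserves the length of each vector $X^\star\bq_i$.
\end{lemma}
\begin{proof}
By (b), $\|X\|^2\ge\sum_i\omega_i\|X\bq_i\|^2$, with equality exactly when $X=MX^\star$ for some $M$. By (a) and the AM--GM inequality,
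\[
E(X)\ge\sum_i\omega_i\Big(\|X\bq_i\|^2+\frac{\|X^\star\bq_i\|^4}{\|X\bq_i\|^2}\Big)\ge2\sum_i\omega_i\|X^\star\bq_i\|^2=E(X^\star).
\]
Equality forces $X=MX^\star$ and $\|X\bq_i\|=\|X^\star\bq_i\|$ for all $i$.
\end{proof}

\section{Proof of theorem \ref{thm:universal}}\label{sec:universal}

We first pin some auxiliary concepts, the \emph{anchors}, at prescribed points. We then move them far away, so that each one pushes concept $1$ with an almost constant force. A mean link distributes its force over the words in proportion to their frequencies, while a hull link acts only on the words nearest to the anchor. One extra dimension lets these two kinds of forces imitate any potential.

\subsection{Pinning the anchors}

\begin{lemma}\label{lem:anchors}
Let $\ba_1,\dots,\ba_N\in\real^d$ be distinct points with sum zero, where $N\ge2$, and let $X^\star$ place every word of concept $j$ at $\ba_j$. There is an energy $E_{\rm anc}$ on $N$ concepts whose minimizers are exactly the matrices $OX^\star$ with $O$ orthogonal.
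\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projector of $\real^N$ onto the row space of $[\ba_1\cdots\ba_N]$, so that $P\ones=0$. Put
\[
S=\frac{N+1}{N+2}\Big(I-\frac1N\ones\ones^T\Big)+\frac1{N+2}P .
\]
Then $S\preceq I$, and $\ker(I-S)$ is the range of $P$. The rows of $S$ sum to zero, and its off-diagonal entries are negative because $|P_{jk}|\le1$. Hence $S=\sum_{j<k}|S_{jk}|(\be_j-\be_k)(\be_j-\be_k)^T$.

Join each pair $j<k$ by a hull link, with $\bq_{jk}=(\be_j-\be_k)\otimes\frac1s\ones_s$ and $\omega_{jk}=s|S_{jk}|$. Condition (a) of lemma \ref{lem:stress} holds since $X\bq_{jk}$ is a difference of points of the two hulls. Condition (b) holds since $\Omega=S\otimes\frac1s\ones_s\ones_s^T$. So $X^\star$ is a minimizer, and any minimizer places concept $j$ at a single point $M\ba_j$. These points have sum zero and the same mutual distances as the $\ba_j$. They therefore have the same Gram matrix, and are the image of the $\ba_j$ under an orthogonal map.
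\end{proof}

\subsection{Imitating the potential}

Write the potential as $F(\by)=\max_{j\in[J]}\{\ip{\bg_j,\by}+b_j\}$. Since $-\by_\beta/\mu_\beta\in\partial F(\by_\beta)$, there are numbers $\theta_{\beta j}\ge0$ with
\[
\sum_{j=1}^J\theta_{\beta j}=\mu_\beta,\qquad\sum_{j=1}^J\theta_{\beta j}\,\bg_j=-\by_\beta,
\]
such that $\theta_{\beta j}>0$ only if the $j$th affine function attains the maximum at $\by_\beta$. Regard $\real^r\times\real$ as a subspace of $\real^d$ and fix $\eta>0$. Define
\[
\bn_0=(0,-1/\eta),\quad\nu_0=1,\qquad\qquad\bn_j=(\bg_j,1/\eta),\quad\nu_j=\sum_\beta\theta_{\beta j}\quad(j\in[J]).
\]
For $V=[\bv_1\cdots\bv_s]\in\real^{d\times s}$, let $H_0(V)=\{\sum_\beta\mu_\beta\bv_\beta\}$, and for $j\in[J]$ let $H_j(V)$ be the convex hull of the columns. Set
\[
Q(V)=\|V\|^2+2\sum_{j=0}^J\nu_j\max_{\bp\in H_j(V)}\ip{\bn_j,\bp}.
\]
Let $Y$ and $Y^\eta$ be the matrices with columns $(\by_\beta,0)$ and $(\by_\beta,-\eta F(\by_\beta))$.

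\begin{lemma}\label{lem:Q}
For all $V$ we have $Q(V)-Q(Y^\eta)\ge\|V-Y\|^2-\|Y^\eta-Y\|^2$.
\end{lemma}
\begin{proof}
For $j\in[J]$ we have $\nu_j\max_\beta\ip{\bn_j,\bv_\beta}\ge\sum_\beta\theta_{\beta j}\ip{\bn_j,\bv_\beta}$. This is an equality at $V=Y^\eta$. Indeed, there
\[
\ip{\bn_j,\bv_\beta}=\ip{\bg_j,\by_\beta}-F(\by_\beta)\le-b_j,
\]
with equality whenever $\theta_{\beta j}>0$. Moreover $\mu_\beta\bn_0+\sum_{j\ge1}\theta_{\beta j}\bn_j=-(\by_\beta,0)$. Summing over $j$ gives $Q(V)\ge\|V\|^2-2\ip{Y,V}=\|V-Y\|^2-\|Y\|^2$, with equality at $Y^\eta$.
\end{proof}

\subsection{Proof of the theorem}

Choose $\eta$ so that $\|Y^\eta-Y\|\le\varepsilon/4$. Put $\ba_j=t_j\bn_j$ for $0\le j\le J$, with $t_j>0$, and $\ba_{J+1}=-\sum_{j\le J}\ba_j$. All the $\bn_j$ are nonzero, so each coincidence $\ba_j=\ba_k$ is a nontrivial linear condition on $(t_0,\dots,t_J)$. We may therefore take the $J+2$ points distinct. Lemma \ref{lem:anchors} provides $X^\star$ and $E_{\rm anc}$ for $J+2$ anchor concepts at these points. With concept $1$ we have $J+3$ concepts.

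For $R>0$, define an energy as follows. Keep the links between anchors, with their weights multiplied by $R^4$. Join concept $1$ to anchor $0$ by a mean link, and to each anchor $j\in[J]$ by a hull link. Give the link to anchor $j$ the weight $R^3\nu_j\|\ba_j\|^3\|\bn_j\|$, and omit it if $\nu_j=0$. When concept $1$ has embeddings $V$ and the anchors have embeddings $RX=R\,[X^0\cdots X^{J+1}]$, the energy is
\[
\mathcal E_R(V,X)=R^2E_{\rm anc}(X)+\|V\|^2+\sum_{j=0}^J\max_{\bp\in H_j(V)}\Theta_j(\bp),\qquad
\Theta_j(\bp)=\frac{R^3\nu_j\|\ba_j\|^3\|\bn_j\|}{{\rm dist}\big(\bp,\,R\,H_j(X^j)\big)^2}.
\]
Let $(V_R,X_R)$ be any minimizer, and let $R\to\infty$. Since $\mathcal E_R(0,X^\star)=R^2\min E_{\rm anc}+O(R)$, we have
\[
\|V_R\|^2=O(R)\qquad\text{and}\qquad E_{\rm anc}(X_R)\to\min E_{\rm anc}.
\]
By coercivity and continuity, $X_R$ approaches the set of minimizers of $E_{\rm anc}$. After applying an orthogonal map to $(V_R,X_R)$ we may assume $X_R\to X^\star$.

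Now freeze $X=X_R$, and let $\pi_j(\bp)$ be the projection of $\bp$ onto the convex set $R\,H_j(X_R^j)$. Uniformly on the ball $\|\bp\|\le R^{2/3}$ we have $(\pi_j(\bp)-\bp)/R\to\ba_j$, and so
\[
\nabla\Theta_j(\bp)=2R^3\nu_j\|\ba_j\|^3\|\bn_j\|\,\frac{\pi_j(\bp)-\bp}{\|\pi_j(\bp)-\bp\|^4}\;\longrightarrow\;2\nu_j\bn_j .
\]
Thus $\Theta_j(\bp)=\Theta_j(0)+2\nu_j\ip{\bn_j,\bp}+o(1)\|\bp\|$ on that ball. Points of $H_j(V)$ have norm at most $\|V\|$. Hence, uniformly over $\|V\|\le R^{2/3}$,
\[
\mathcal E_R(V,X_R)=\mathcal E_R(0,X_R)+Q(V)+o(1)\|V\| .
\]
For large $R$ this applies to both $V_R$ and $Y^\eta$. The inequality $\mathcal E_R(V_R,X_R)\le\mathcal E_R(Y^\eta,X_R)$ and lemma \ref{lem:Q} give
\[
\|V_R-Y\|^2\le(\varepsilon/4)^2+o(1)\big(1+\|V_R\|\big).
\]
So $V_R$ is bounded and $\limsup\|V_R-Y\|\le\varepsilon/4$. The minimizers were arbitrary. We can therefore fix $R$ such that every minimizer of $\mathcal E_R$ satisfies $\|V-OY\|\le\varepsilon/2$ for some orthogonal $O$. Proposition \ref{prop:transfer}, applied to this energy with accuracy $\varepsilon/2$, provides the task. \qed

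\section{Proof of theorem \ref{thm:three}}\label{sec:three}

Let $S=\|\mu\|^2$. The function $\eta\mapsto3S\eta-\sum_i\mu_i\max(1,\eta\mu_i)$ equals $-1$ at $\eta=0$. It is at least $2S\eta-1$, so it has a zero $\eta\in(0,1/(2S)]$. Define $x,\pi\in\real^s$ by
\[
x_i=\max(1,\eta\mu_i),\qquad\pi_i=x_i-\eta\mu_i\ge0 .
\]
Then $\ip{\mu,x}=3S\eta$. If $\mu_i\le2S$ then $x_i=1$, so $x_\beta=x_\gamma=1$. Also $\pi\ne0$, because $\mu_{\min}\le S$. The probability vector $p=\pi/\|\pi\|_1$ is supported where $x_i=1$, and so $\ip{p,x}=1$.

Let $b=(\mu_\beta\mu_\gamma)^{-1/2}$, and define $X^\star$ in a plane of $\real^d$ by
\[
X^\star_{(1,i)}=(x_i,\,b\mu_i),\qquad X^\star_{(2,i)}=(-x_i,\,b\mu_i),\qquad X^\star_{(3,i)}=(0,\,-2b\mu_i).
\]
Join concepts $1$ and $2$ by a hull link, and join each of them to concept $3$ by a mean link. In $\real^{3s}$ take
\[
\bq_1=(p,-p,0),\quad\bq_2=(\mu,0,-\mu),\quad\bq_3=(0,\mu,-\mu),\qquad\omega_1=\frac{\|\pi\|_1}2,\quad\omega_2=\omega_3=\frac1{3S}.
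\]
The three vectors $X^\star\bq_i$ are $(2,0)$ and $3S(\pm\eta,b)$. At $X^\star$ the hulls of concepts $1$ and $2$ are at distance at least $2$, since $x_i\ge1$. So condition (a) of lemma \ref{lem:stress} holds. For condition (b), write
\[
\Omega=\omega_1\bq_1\bq_1^T+\frac1{6S}(\bq_2-\bq_3)(\bq_2-\bq_3)^T+\frac1{6S}(\bq_2+\bq_3)(\bq_2+\bq_3)^T .
\]
The last term is the orthogonal projector onto $(\mu,\mu,-2\mu)$, a vector orthogonal to the subspace $\{(y,-y,0):y\in\real^s\}$. The sum of the first two terms vanishes on the orthogonal complement of this subspace. On the subspace it acts on $y$ by the matrix
\[
\|\pi\|_1\,pp^T+\frac1{3S}\,\mu\mu^T .
\]
This matrix has positive entries, and it maps the positive vector $x$ to $\pi+\eta\mu=x$. By the Perron--Frobenius theorem, $1$ is its largest eigenvalue and is simple. So $\Omega\preceq I$, and $\ker(I-\Omega)$ is spanned by $(x,-x,0)$ and $(\mu,\mu,-2\mu)$. This is the row space of $X^\star$.

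By lemma \ref{lem:stress}, every minimizer of the energy is $MX^\star$, where $M$ preserves the lengths of three pairwise non-parallel vectors of the plane. A quadratic form on the plane is determined by its values at three such vectors, so $M$ is an isometry on the plane. Finally $X^\star_{(1,\beta)}=(1,q^{-1/2})$ and $X^\star_{(1,\gamma)}=(1,q^{1/2})$ have cosine $2\sqrt q/(1+q)$. Proposition \ref{prop:transfer}, with a small enough accuracy, completes the proof. \qed

The example of section \ref{sec:tale} is the case $\mu=(100/101,\,1/101)$.

\section{Proof of theorem \ref{thm:zipf}}\label{sec:zipf}

For a convex function $F$ and $t\in\real$, let $\by(t)$ minimize $e^tF+\frac12\|\cdot\|^2$. We call $\by(\cdot)$ the \emph{path} of $F$. By lemma \ref{lem:two} it vanishes everywhere or nowhere. Assume the latter, and put $\hy(t)=\by(t)/\|\by(t)\|$. The same lemma gives
\[
\ip{\hy(t),\hy(t+\tau)}\ge1/\cosh(\tau/2)\ge1-\tau^2/8 .
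\]
So $\hy$ is $\frac12$-Lipschitz, and its tensor square $\hy^{\otimes2}$ is $1$-Lipschitz.

\subsection{Sharp lower bound on the average cosine}

\begin{lemma}\label{lem:average}
For $p\in\{1,2\}$, $\tau\ge0$ and $a\le b$,
\[
\int_a^b\ip{\hy(t),\hy(t+\tau)}^p\,dt\;\ge\;(b-a)\,\kappa(\tau)^p-\frac{p\,\tau^3}{12}e^{-\tau/2}.
\]
\end{lemma}
\begin{proof}
Let $\rho(t)=e^{-t}\|\by(t)\|^2$ and $\psi=\log\rho$. By the norm bounds of lemma \ref{lem:two}, $\psi$ is $1$-Lipschitz. Let
\[
M(t)=\min_\by\big\{F(\by)+\tfrac12e^{-t}\|\by\|^2\big\}=F(\by(t))+\tfrac12\rho(t).
\]
Using each of $\by(t),\by(t')$ as a competitor for the other shows that $M(t')-M(t)$ lies between $\frac12(e^{-t'}-e^{-t})\|\by(t')\|^2$ and $\frac12(e^{-t'}-e^{-t})\|\by(t)\|^2$. Hence $M'=-\rho/2$. Since $-e^{-t}\by(t)\in\partial F(\by(t))$,
\[
e^{-t}\ip{\by(t),\by(t+\tau)}\ge\rho(t)+F(\by(t))-F(\by(t+\tau))=\frac{\rho(t)+\rho(t+\tau)}2+\frac12\int_0^\tau\rho(t+u)\,du .
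\]
Divide by $\sqrt{\rho(t)\rho(t+\tau)}$. Apply AM--GM to the first term on the right, and $e^x\ge1+x$ under the integral. This gives
\[
e^{\tau/2}\ip{\hy(t),\hy(t+\tau)}\ge1+\frac\tau2+\frac{\Delta(t)}2,
\]
where, after an integration by parts,
\[
\Delta(t)=\int_0^\tau\Big(\psi(t+u)-\frac{\psi(t)+\psi(t+\tau)}2\Big)du=\int_0^\tau\Big(\frac\tau2-u\Big)\psi'(t+u)\,du .
\]
The term $\Delta(t)$ can be negative, but it telescopes when we integrate in $t$:
\[
\int_a^b\Delta(t)\,dt=\int_0^\tau\Big(\frac\tau2-u\Big)\big[\psi(b+u)-\psi(a+u)\big]\,du .
\]
The factor $\tau/2-u$ has integral zero, so we may subtract from the bracket its value at $u=\tau/2$. The bracket is $2$-Lipschitz, whence $|\int_a^b\Delta|\le2\int_0^\tau(\tau/2-u)^2du=\tau^3/6$. This proves the case $p=1$. The case $p=2$ follows from $x^2\ge\kappa^2+2\kappa(x-\kappa)$ and $0\le\kappa\le1$.
\end{proof}

\subsection{Proof of statement (i)}

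Let $\Lambda=\log s$, so that $\mu_\beta=\mu_1/\beta$ with $1/\mu_1=\Lambda+O(1)$. By theorem \ref{thm:ridge}, the embeddings of the concept are $\by(-\log\beta)$, where $\by(\cdot)$ is the path of $\mu_1$ times a potential.

For $\beta\ge2$, the interval $[-\log\beta,-\log(\beta-1)]$ has length $1/\beta+O(1/\beta^2)$. So any $1$-Lipschitz curve $\chi$ in the unit ball of a Hilbert space satisfies
\begin{equation}\label{eq:sum}
\Big\|\sum_{\beta=1}^n\frac1\beta\,\chi(-\log\beta)-\int_{-\log n}^0\chi(t)\,dt\Big\|=O(1),
\end{equation}
with an absolute constant. Taking $\chi=\hy^{\otimes p}$ gives
\begin{equation}\label{eq:Cp}
\sqrt{C_p}=\Big\|\sum_\beta\mu_\beta\,\hy(-\log\beta)^{\otimes p}\Big\|=\frac{\big\|\int_{-\Lambda}^0\hy^{\otimes p}\big\|+O(1)}{\Lambda+O(1)}.
\end{equation}
By lemma \ref{lem:average} and the exponential decay of $\kappa$,
\[
\Big\|\int_{-\Lambda}^0\hy^{\otimes p}\Big\|^2=2\int_0^\Lambda\!\int_{-\Lambda}^{-\tau}\ip{\hy(t),\hy(t+\tau)}^p\,dt\,d\tau\ge\Lambda\int_\real\kappa^p-O(1).
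\]
Since $\int_\real\kappa=8$ and $\int_\real\kappa^2=5$, the bounds on $C_1$ and $C_2$ follow. For $D_q$, apply \eqref{eq:sum} to $\chi(t)=\ip{\hy(t-\log q),\hy(t)}$ with $n=\lfloor s/q\rfloor$, and then lemma \ref{lem:average} with $\tau=\log q$. This gives $D_q\ge\kappa(\log q)-o(1)$. \qed

\subsection{Proof of statement (ii)}

Let $\bk(t)\in L^2(\real)$ be the function $u\mapsto2^{-1/2}e^{-|u-t|/2}$. Direct integration gives $\ip{\bk(t),\bk(t')}=\kappa(t-t')$. As $\kappa(\tau)\ge1-\tau^2/8$, this is a $\frac12$-Lipschitz curve of unit vectors. Let $J=\lceil\Lambda^2\rceil+1$, and for $j\in[J]$ put
\[
t_j=-(j-1)/\Lambda,\qquad m_j=e^{t_j},\qquad\by_j=e^{t_j/2}\,\bk(t_j),\qquad f_j=-t_j/2 .
\]
The vectors $\by_j$ span a Euclidean space of dimension $r\le J$. With $\tau=t_j-t_i$, the inequality of lemma \ref{lem:interp} reads
\[
e^{\tau/2}\kappa(\tau)\ge1+\tau/2 .
\]
For $\tau\ge0$ it is an equality. For $\tau=-2x<0$ it says $(1+x)e^{-2x}\ge1-x$, which is equivalent to $x\ge\tanh x$. So there is a maximum $F$ of $J$ affine functions whose path satisfies $\by(t_j)=\by_j$ for all $j$.

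The curves $\hy$ and $\bk$ are $\frac12$-Lipschitz and agree on the grid. Hence $\|\hy-\bk\|\le1/\Lambda$ on $[-\Lambda,0]$. On that interval we get $\ip{\hy(t),\hy(t')}=\kappa(t-t')+O(1/\Lambda)$, and
\[
\Big\|\int_{-\Lambda}^0\hy^{\otimes p}\Big\|\le\Big\|\int_{-\Lambda}^0\bk^{\otimes p}\Big\|+2\le\Big(\Lambda\int_\real\kappa^p\Big)^{1/2}+2\qquad(p=1,2).
\]
The nonzero vectors $\by(-\log\beta)$, $\beta\in[s]$, form a ridge configuration with potential $F/\mu_1$. It has the stated cosines, and therefore $D_q=\kappa(\log q)+o(1)$. By \eqref{eq:Cp} it has $C_1\le(8+o(1))/\Lambda$ and $C_2\le(5+o(1))/\Lambda$. Apply theorem \ref{thm:universal} with $d=n_c=J+3$, and with $\varepsilon\le1/s$ so small that no cosine changes by more than $1/s$. \qed

\section{Global optimality on the full task}\label{sec:full}

We finish with the conjecture mentioned in section \ref{sec:tale}. The proof uses the operator norm certificate that also appears in \cite{zhu} and \cite[Appendix G]{fc}.

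\begin{proposition}
On the full task, let $(W,U)$ be a critical point of the form \eqref{eq:type3}. Then it is a global minimizer of $\risk$, and at every global minimizer the embeddings of a concept are positive multiples of one vector.
\end{proposition}
\begin{proof}
The first term of \eqref{eq:risk} is a convex function $f$ of $W^TU$. Let $\Phi=-\nabla f(W^TU)$. The computation in \cite[Appendix F.1]{fc} shows that, on the full task and at weights of the form \eqref{eq:type3},
\[
\Phi_{(\alpha,\beta),(k,\ell)}=\rho_\beta\,\ip{\mathfrak f_\alpha,\mathfrak f_{z_{k,\ell}}}\qquad\text{for some }\rho_1,\dots,\rho_s>0 .
\]
Hence $\Phi\Phi^T$ is a positive multiple of $(I-\frac1{n_c}\ones\ones^T)\otimes\rho\rho^T$, and all its nonzero eigenvalues are equal. Criticality means $\lambda U=W\Phi$ and $\lambda W=U\Phi^T$. So $W\Phi\Phi^T=\lambda^2W$, and that common eigenvalue is $\lambda^2$. Criticality also gives $\ip{\Phi,W^TU}=\lambda\|U\|^2=\lambda\|W\|^2$. By convexity of $f$, any $(W',U')$ therefore satisfies
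\begin{align*}
\risk(W',U')-\risk(W,U)&\ge\frac\lambda2\big(\|W'\|^2+\|U'\|^2\big)-\ip{W'\Phi,U'}\\
&=\frac1{2\lambda}\|\lambda U'-W'\Phi\|^2+\frac1{2\lambda}\big(\lambda^2\|W'\|^2-\|W'\Phi\|^2\big)\ge0 .
\end{align*}
Equality forces the rows of $W'$ into the range of $\Phi\Phi^T$. Then $\bw'_{(\alpha,\beta)}=\rho_\beta\bv_\alpha$ for some vectors $\bv_\alpha$.
\end{proof}

\end{document}
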